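# The Exact Trace Expressiveness of Nondeterministic Symbolic SOS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A specification in the symbolic SOS format of Voogd et al. comes with a correct and complete symbolic semantics. We extend the format to nondeterminism and determine which languages its finite specifications express. We consider languages with finitely many variables and data operations, up to computable translations that preserve traces step for step. Over integer arithmetic, a language translates into a finite specification if and only if it translates into a language whose correct and complete symbolic steps have polynomial size and can be checked in NP. The same holds over arbitrary data if the expressions in a step must have logarithmic depth. It follows that the trace sets of finite GSOS specifications, with auxiliary labels allowed, are exactly the nonempty prefix-closed languages in $\mathrm{NTIME}(2^{2^{O(k)}})$.

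## 1 Introduction

Symbolic execution runs a program on unknown inputs and describes its runs by expressions and path conditions. In the terminology of De Boer and Bonsangue [2], it is *correct* if it describes only actual runs and *complete* if it describes all of them. Voogd, Johnsen, Kløvstad, Rot and Silva [19] showed that both properties follow from the shape of the rules defining a language. Their format, *symbolic SOS*, refines stateful SOS [9], which descends from GSOS [1].

Their result is a sufficient condition for deterministic languages. They single out necessary conditions as a hard problem, and nondeterminism as a direction for further work. Both points bear on how far the method reaches: *which languages can be given a finite symbolic SOS specification, once nondeterminism is allowed?* Finiteness matters here, because an infinite specification could simply list the steps of every program.

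We answer this question exactly, for languages with finitely many variables and data operations, up to computable translations that preserve traces. The answer is a converse to the theorem of Voogd et al. Suppose that a language has any correct and complete symbolic semantics whose steps have polynomial size, use expressions of logarithmic depth, and can be checked in NP. Then finitely many structural rules reproduce its traces step for step. Conversely, every finite specification translates into such a language. Over integer arithmetic the condition on depth can be dropped.

The question is of interest even without data. Vaandrager [17] observed that no effective operational semantics expresses all effective processes up to traces. We identify the precise limit for finite GSOS specifications: nondeterministic doubly exponential time.

*Contributions.* We give (i) a nondeterministic version of symbolic SOS (Section 4); (ii) a finite set of rules that verifies a computation of doubly exponential length in linearly many steps (Section 5); (iii) the characterization of the languages that translate into finite specifications (Theorem 2); and (iv) its consequences for GSOS and for bounded reachability, which is 2-NEXPTIME-hard for one fixed specification (Section 7).

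## 2 Overview

We first describe the problem and the construction informally.

**Example 1 (A Higher-Order Concurrent Language).** Take While over a fixed finite set of integer variables, and add interleaving and abstraction over programs:

$$p ::= \mathsf{skip}\mid v:=e\mid p;p\mid \mathsf{if}\ b\ p\ p\mid \mathsf{while}\ b\ p\mid p\,\|\,p\mid X\mid \lambda X.p\mid p\,p .$$

The step from $(\lambda X.p)\,q$ to $p[q/X]$ uses substitution, so it is not a first-order structural rule. Symbolic execution is nevertheless easy. Each step takes a guard or an update from the program text and leaves a program that is at most polynomially larger. A proposed step can be checked in polynomial time.

The last two properties say nothing about how the semantics is presented. They would survive the addition of side conditions that compare subprograms, or of a scheduler that solves an NP problem at each step. A structural rule, in contrast, sees one operator and one step of each argument.

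**Question:** *Can finitely many structural rules keep pace with every symbolic semantics of this kind?*

The sizes match. One rule application adds a bounded number of levels to a term, so one transition multiplies depth by at most a constant. After $k$ transitions a term has size $2^{2^{O(k)}}$, which is also the result of $k$ polynomial expansions.

A term can therefore hold a guessed computation of the source semantics. The difficulty is to check the guess. It has doubly exponential size, only $O(k)$ transitions are available, and each premise carries one of finitely many labels. We use three devices.

- *Copying.* The guess is a table, stored as a tree of exponential depth. We put a copy of it under every leaf of a second tree, and each copy nondeterministically selects one entry. This can rearrange the table, for instance by transposing it.
- *Sieving.* The selections are right if, on each branch, certain exponentially long addresses agree. We fork one test for each digit position. A test finds its position by repeatedly erasing all but every $B$-th mark along the branches.
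- *Guessing ahead.* Verification takes time, so steps are guessed faster than they are executed and wait in a queue. A wrong guess blocks the run before it reaches the front.

## 3 Preliminaries

We fix finitely many function and predicate symbols, interpreted over a nonempty set $\mathit{Val}$, and call this the *data*. *Integer arithmetic* is $\mathbb Z$ with $0,1,+,-,\times,<,=$. We also fix variables $\mathit{Var}=\{v_1,\dots,v_m\}$, where $m\ge1$.

Expressions and quantifier-free Boolean expressions are written out as trees. The *depth* of a tree is the number of nodes on a longest branch. The *level* of a node is its distance from the root. Logarithms have base 2.

A *state* $s$ maps variables to values, and a *symbolic state* $\sigma$ maps them to expressions. The state $s\bullet\sigma$ sends $v$ to the value of $\sigma(v)$ in $s$. By the substitution lemma [19], evaluating an expression or Boolean expression $e$ in $s\bullet\sigma$ is the same as evaluating $\sigma(e)$ in $s$.

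**Definition 1 (Language and Translation).** A *language* consists of a finite set $L$ of labels and a relation $(p,s)\xrightarrow{\ell}(p',s')$, where programs $p,p'$ are binary words. A *trace* of $p$ is the sequence $s_0\ell_1s_1\cdots\ell_ks_k$ of states and labels along a finite run from $(p,s_0)$. A *translation* between languages is a computable map that sends each program to one with the same traces.

The target of a translation may have additional labels, but they cannot occur in traces of translated programs. Ill-formed programs have no transitions. Termination is a step with a designated label, so translations preserve it.

A *command* $c=(\ell,\varphi,\sigma)$ consists of a label, a Boolean expression called its *guard*, and a symbolic state. Its depth is the largest depth of its expressions. A *path* is a sequence of commands $c_i=(\ell_i,\varphi_i,\sigma_i)$, for $i=1,\dots,k$. Its *instances* are the sequences $s_0\ell_1s_1\cdots\ell_ks_k$ with $s_{i-1}\models\varphi_i$ and $s_i=s_{i-1}\bullet\sigma_i$.

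**Definition 2 (Symbolic Semantics).** A *symbolic semantics* is a relation $p\overset{c}{\Longrightarrow}p'$. It is *correct and complete* for a language if $(p,s)\xrightarrow{\ell}(p',s')$ holds exactly when $p\overset{c}{\Longrightarrow}p'$ for some $c=(\ell,\varphi,\sigma)$ with $s\models\varphi$ and $s'=s\bullet\sigma$.

The traces of $p$ are then the instances of its paths. To recover the presentation in [19], let a configuration $(p,\rho,\mathit{pc})$ step to $(p',\rho\circ\sigma,\mathit{pc}\wedge\rho(\varphi))$. Definition 2 then says that the identity on programs is a syncrete bisimulation.

**Definition 3 (NP Symbolic Semantics).** Write $\|p\|=|p|+2$. An *NP symbolic semantics of degree* $d\ge2$ is a correct and complete symbolic semantics whose set of steps $(p,c,p')$ is in NP and satisfies

$$\|p'\|\le\|p\|^d,\qquad |c|\le\|p\|^{O(1)}.$$

It is *shallow* if, in addition, $c$ has depth $O(\log\|p\|)$.

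## 4 Nondeterministic Rule Format

As in [19], rules use meta-variables $a,b_j$ for states. We write $a(v)$ for the value of $v$ in $a$.

**Definition 4 (Finite Specification).** A *rule* for an $n$-ary operator $f$ has the form

$$\frac{\{(x_{i_j},a)\xrightarrow{\lambda_j}(y_j,b_j)\}_{j=1..k}\qquad\psi}{(f(x_1,\dots,x_n),a)\xrightarrow{\lambda}(t,o)}$$

where the $x_i$, $y_j$, $b_j$ and $a$ are distinct, and $t$ is a term over the $x_i$ and $y_j$. The *trigger* $\psi$ is a Boolean expression and the *output* $o$ maps variables to expressions, both over the symbols $a(v)$ and $b_j(v)$. A *finite specification* consists of finitely many operators, labels and rules.

Apart from having labels, this relaxes [19] in three ways. An operator may have any number of rules, an argument may have any number of premises, and triggers may read the outputs of premises. Over integer arithmetic, and with one extra variable, only the first and last changes are needed (Proposition 2).

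A specification defines a language whose programs are the closed terms and whose transitions are the derivable ones. It also defines a symbolic semantics. Given a rule as above and steps from $p_{i_j}$ to $q_j$ with commands $(\lambda_j,\varphi_j,\sigma_j)$, the term $f(p_1,\dots,p_n)$ steps to $t[\vec p/\vec x,\vec q/\vec y]$ with command

$$\Big(\lambda,\ \ \psi\theta\wedge\bigwedge_j\varphi_j,\ \ o\theta\Big).$$

Here $\theta$ replaces $a(v)$ by $v$ and $b_j(v)$ by $\sigma_j(v)$. The argument of Voogd et al. carries over.

**Proposition 1.** *The symbolic semantics of a finite specification is correct and complete.*

**Lemma 1 (Growth Lemma).** *For each finite specification there is an integer $\kappa\ge2$ with the following property. If $p$ has depth $e$ and $p\overset{c}{\Longrightarrow}p'$, then $c$ and $p'$ have depth at most $\kappa e$, and the step has a derivation of size $2^{O(e)}$.*

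From now on we omit states from rules. The trigger is $\mathsf{true}$ and the output is $a$ unless we say otherwise. All auxiliary labels are fresh.

## 5 Verifying Computations by Rules

Fix integers $r,B\ge2$. We use an $r$-ary operator $\mathsf{node}$, whose arguments are numbered from 0, and a finite set $\Gamma$ of constants.

**Definition 5 (Picture).** Let $h=B^n$. A *picture of scale $n$* is a full $r$-ary tree $P$ built from $\mathsf{node}$, with all leaves at level $2h$ and labelled in $\Gamma$. For $X,Y\in\{0,\dots,r-1\}^h$, we write $P(X,Y)$ for the leaf at address $XY$.

We read $X$ and $Y$ as base-$r$ numerals, most significant digit first. A picture is then a square array of side $r^{B^n}$, stored row by row. Given languages $\mathit{Row},\mathit{Col}\subseteq\Gamma^*$, an array is *valid* if all its rows are in $\mathit{Row}$ and all its columns are in $\mathit{Col}$. The following encoding of computations is standard; compare [7].

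**Lemma 2 (Tableau Lemma).** *For a nondeterministic one-tape machine $M$ with input alphabet $I$, there are a finite set $\Gamma$, regular languages $\mathit{Row},\mathit{Col}$, and a surjection $\mathit{in}:\Gamma\to I\cup\{\bot\}$ such that:*

1. *Every valid square array has an* input *$w\in I^*$ that $M$ accepts. This means that $\mathit{in}$ maps its first row to $w\bot\cdots\bot$ and all other entries to $\bot$.*
2. *If $M$ accepts $w$ within $T$ steps and $N>T+|w|+1$, then some valid $N\times N$ array has input $w$.*

We now give rules that test validity. Below, $\gamma$ ranges over $\Gamma$, $j$ ranges over the integers modulo $B$, and $\vec x\xrightarrow{\lambda}\vec y$ abbreviates the $r$ premises $x_i\xrightarrow{\lambda}y_i$.

*Clocks and products.* The clock $\underline n$ is the term $\mathsf{suc}^n(\mathsf{z})$.

$$\mathsf z\xrightarrow{zero}\mathsf z\qquad \mathsf{suc}(k)\xrightarrow{pred}k\qquad \mathsf{ok}\xrightarrow{tick}\mathsf{ok}\qquad\frac{x\xrightarrow{tick}y\quad x'\xrightarrow{tick}y'}{x\otimes x'\xrightarrow{tick}y\otimes y'}$$

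*Copying.*

$$\mathsf{hold}(x)\xrightarrow{grow}\mathsf{hold}(x)\qquad\frac{x\xrightarrow{grow}y}{\mathsf{dup}(x)\xrightarrow{grow}\mathsf{dup}^B(y)}$$

$$\mathsf{hold}(x)\xrightarrow{open}x\qquad\frac{x\xrightarrow{open}y}{\mathsf{dup}(x)\xrightarrow{open}\mathsf{node}(y,\dots,y)}$$

*Pruning.* These rules replace arbitrary subtrees by $\mathsf{nil}$ and mark the remaining inner nodes.

$$\gamma\xrightarrow{prune}\gamma\qquad\gamma\xrightarrow{prune}\mathsf{nil}\qquad\mathsf{node}(\vec x)\xrightarrow{prune}\mathsf{nil}\qquad\frac{\vec x\xrightarrow{prune}\vec y}{\mathsf{node}(\vec x)\xrightarrow{prune}\mathsf{mark}(\vec y)}$$

*Sieving.* The constants $\gamma$ and $\mathsf{nil}$ step to themselves under every label $sieve_j$. Let $f_0=\mathsf{mark}$, and let $f_j=\mathsf{node}$ for $j\ne0$.

$$\frac{\vec x\xrightarrow{sieve_j}\vec y}{\mathsf{node}(\vec x)\xrightarrow{sieve_j}\mathsf{node}(\vec y)}\qquad\frac{\vec x\xrightarrow{sieve_{j-1}}\vec y}{\mathsf{mark}(\vec x)\xrightarrow{sieve_j}f_j(\vec y)}$$

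**Example 2.** Let $B=2$, and let levels $0,\dots,15$ be marked. A $sieve_1$ step leaves the odd levels marked. A further $sieve_0$ step leaves levels $1,5,9,13$. These hold the same digit position in four consecutive addresses of length 4.

*Testing.* Let $\pi$ be the identity or the swap on pairs. Let $\mathcal T_\pi$ be the set of trees over $\mathsf{node},\mathsf{mark},\mathsf{nil}$ and $\Gamma$ that satisfy three conditions.

- **(a)** The root is not $\mathsf{nil}$, and every inner node has a child other than $\mathsf{nil}$. A marked node with at most one marked proper ancestor has no $\mathsf{nil}$ child.
- **(b)** Every branch ending in $\Gamma$ passes exactly four marked nodes. The directions $\delta_1,\dots,\delta_4$ in which it leaves them satisfy $(\delta_3,\delta_4)=\pi(\delta_1,\delta_2)$.
- **(c)** If the root is marked, then below each marked node with exactly one marked proper ancestor, the $\Gamma$-leaves spell a word of $\mathit{Row}$ (for the identity) or of $\mathit{Col}$ (for the swap).

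These conditions are definable in monadic second-order logic, so a finite deterministic bottom-up tree automaton recognizes $\mathcal T_\pi$ [16]. We take its states as labels. Each automaton transition $f(\vartheta_1,\dots,\vartheta_k)\to\vartheta$ becomes a rule with premises $x_i\xrightarrow{\vartheta_i}y_i$ and conclusion $f(x_1,\dots,x_k)\xrightarrow{\vartheta}\mathsf{nil}$.

*Control.* Let $\mathit{Fork}_\pi(k,x)$ abbreviate $\mathsf{test}_{\pi,0}(k,x)\otimes\dots\otimes\mathsf{test}_{\pi,B-1}(k,x)$.

$$\begin{array}{ll}
\mathsf{build}_\pi(k,z,x)\xrightarrow{tick}\mathsf{build}_\pi(k',z,y)&\text{if }k\xrightarrow{pred}k',\ x\xrightarrow{grow}y\\
\mathsf{build}_\pi(k,z,x)\xrightarrow{tick}\mathsf{cut}_\pi(z,y)&\text{if }k\xrightarrow{zero}k',\ x\xrightarrow{open}y\\
\mathsf{cut}_\pi(k,x)\xrightarrow{tick}\mathit{Fork}_\pi(k,y)&\text{if }x\xrightarrow{prune}y\\
\mathsf{test}_{\pi,j}(k,x)\xrightarrow{tick}\mathit{Fork}_\pi(k',y)&\text{if }k\xrightarrow{pred}k',\ x\xrightarrow{sieve_j}y\\
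\mathsf{test}_{\pi,j}(k,x)\xrightarrow{tick}\mathsf{ok}&\text{if }k\xrightarrow{zero}k',\ x\xrightarrow{\vartheta}y
\end{array}$$

In the last rule, $\vartheta$ is any accepting state of the automaton for $\mathcal T_\pi$. Finally, $\mathit{Verify}(k,x)$ is the $\otimes$-product of the two terms $\mathsf{build}_\pi(k,k,\mathsf{dup}^2(\mathsf{hold}(x)))$.

**Lemma 3 (Verification Lemma).** *Let $P$ be a picture of scale $n$. If $P$ is valid, then $\mathit{Verify}(\underline n,P)$ has an infinite sequence of $tick$ transitions. Otherwise it has no sequence of $2n+3$ such transitions.*

## 6 From Symbolic Semantics to Rules

Fix a language with a shallow NP symbolic semantics of degree $d$, and a fresh label $\tau$. We give every program a step to itself with command $(\tau,\mathsf{false},\mathrm{id})$. This changes no trace and makes every path extensible. Put $B=d^5$, and choose $r\ge m+1$ at least as large as the arity of every data symbol.

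### Scripts

Let $\Omega$ be the signature consisting of the variables (as constants), the data symbols, the connectives including $\mathsf{true}$ and $\mathsf{false}$, a binary operator "$;$", and an operator $\mathsf{cmd}_\ell$ for each $\ell\in L\cup\{\tau\}$. We identify a command $(\ell,\varphi,\sigma)$ with the term $\mathsf{cmd}_\ell(\varphi,\sigma(v_1),\dots,\sigma(v_m))$. A *script* is a term built from commands by "$;$".

The following rules evaluate a command in one transition. All have target $\mathsf{nil}$, and $b_i$ is the output of the premise for $x_i$. Here $f$ is a function symbol, $R$ is a predicate symbol, and $\diamond$ is a connective acting on the labels $tt$ and $f\!f$.

| Source | Premise labels | Label | Trigger or output |
|---|---|---|---|
| $v$ | none | $val$ | all variables get $a(v)$ |
| $f(x_1,\dots,x_k)$ | all $val$ | $val$ | all variables get $f(b_1(v_1),\dots,b_k(v_1))$ |
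| $R(x_1,\dots,x_k)$ | all $val$ | $tt$ | trigger $R(b_1(v_1),\dots,b_k(v_1))$ |
| $R(x_1,\dots,x_k)$ | all $val$ | $f\!f$ | trigger $\neg R(b_1(v_1),\dots,b_k(v_1))$ |
| $\diamond(x_1,\dots,x_k)$ | $\beta_1,\dots,\beta_k\in\{tt,f\!f\}$ | $\diamond(\beta_1,\dots,\beta_k)$ | |
| $\mathsf{cmd}_\ell(x_0,\dots,x_m)$ | $tt,val,\dots,val$ | $(\ell,last)$ | $v_i$ gets $b_i(v_1)$ |

Sequencing has two rules, each of which passes on the output of its premise.

$$\frac{x\xrightarrow{(\ell,last)}y}{x;x'\xrightarrow{(\ell,more)}x'}\qquad\frac{x\xrightarrow{(\ell,more)}y}{x;x'\xrightarrow{(\ell,more)}y;x'}$$

To store scripts in pictures, we decode words $z$ over $\Omega\cup\{\Box\}$ whose length is a power of $r$. If $|z|=1$, let $\mathit{dec}(z)=\mathsf{nil}$. Otherwise split $z$ into equal blocks $z_0,\dots,z_{r-1}$, let $\omega$ be the first letter of $z_1$, and put

$$\mathit{dec}(z)=\begin{cases}\mathit{dec}(z_0)&\text{if }\omega=\Box,\\ \omega(\mathit{dec}(z_0),\dots,\mathit{dec}(z_{k-1}))&\text{if }\omega\in\Omega\text{ has arity }k.\end{cases}$$

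### Rounds

Each picture will certify five symbolic steps. Let

$$I=\{0,1,\Box\}\times\{0,1,\Box\}\times(\Omega\cup\{\Box\}),$$

and call the components $\mathit{old}$, $\mathit{new}$ and $\mathit{scr}$. For a number $Y=\sum_iY_ir^i$ written in base $r$, put $\iota(Y)=\sum_iY_ir^{Bi}$.

Let $M$ be a nondeterministic one-tape machine that accepts $w=w_0w_1\cdots\in I^*$ exactly when there are programs $p,p'$ such that:

1. $\mathit{old}(w_{\iota(0)})\,\mathit{old}(w_{\iota(1)})\cdots$, restricted to positions in $w$, begins with $p\Box$;
2. $\mathit{new}(w)$ begins with $p'\Box$; and
3. $\mathit{scr}(w)$, padded with $\Box$ to the next power of $r$, decodes to a script of five commands that form a path from $p$ to $p'$.

By Definition 3 we can take $M$ to run in polynomial time. We apply Lemma 2 to $M$ and use the resulting rules of Section 5. A letter $\gamma\in\Gamma$ inherits the three components of $\mathit{in}(\gamma)$, all of them being $\Box$ if $\mathit{in}(\gamma)=\bot$. A picture *stores* $p$ if the $\mathit{new}$ components of its first row begin with $p\Box$. Its *decoding* is $\mathit{dec}$ of the $\mathit{scr}$ components of all its leaves.

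Let $F[t]$ be the full $r$-ary tree with a copy of $t$ at every position of level $B-1$. We add these rules:

$$\begin{array}{ll}
\gamma\xrightarrow{expand}\gamma&\\
\mathsf{node}(\vec x)\xrightarrow{expand}F[\mathsf{node}(\vec y)]&\text{if }\vec x\xrightarrow{expand}\vec y\\
\gamma\xrightarrow{guess}\gamma'&\text{whenever }\mathit{in}(\gamma')=\bot\text{ or }\mathit{old}(\gamma')=\mathit{new}(\gamma)\\
\mathsf{node}(\vec x)\xrightarrow{guess}\mathsf{node}(\vec y)&\text{if }\vec x\xrightarrow{guess}\vec y\\
\gamma\xrightarrow{(dec,\mathit{scr}(\gamma))}\mathsf{nil}&\\
\mathsf{node}(\vec x)\xrightarrow{(dec,\omega_0)}t&\text{if }x_i\xrightarrow{(dec,\omega_i)}y_i\text{ for all }i<r
\end{array}$$

In the last rule, $t=y_0$ if $\omega_1=\Box$, and $t=\omega_1(y_0,\dots,y_{k-1})$ if $\omega_1$ has arity $k$. A picture thus has exactly one $dec$ transition, whose target is its decoding. A *round* is an $expand$ step followed by a $guess$ step. It raises the scale by one.

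**Lemma 4 (Round Lemma).** *There is a constant $C\ge1$ such that the following hold for every picture $P$ of scale $n$ that stores $p$.*

1. *If a round takes $P$ to a valid picture $P'$, then $P'$ stores some $p'$, and its decoding is a script for a five-step path from $p$ to $p'$.*
2. *If $C\log\|p\|\le B^n$, then every five-step path from $p$ to any $p'$ arises in this way.*

### Running

The top-level operators hold a picture $x$, its scale $k$, a product $z$ of verifiers, and a queue $q$. Each of the three rules below has the additional premises $z\xrightarrow{tick}z'$ and $q\xrightarrow{(\ell,more)}q'$, and passes on the output of the latter.

$$\begin{array}{ll}
\mathsf{run}_0(x,k,z,q)\xrightarrow{\ell}\mathsf{run}_1(y,\mathsf{suc}(k),z',q')&\text{if }x\xrightarrow{expand}y\\
\mathsf{run}_1(x,k,z,q)\xrightarrow{\ell}\mathsf{run}_2(y,k,z',q')&\text{if }x\xrightarrow{guess}y\\
\mathsf{run}_2(x,k,z,q)\xrightarrow{\ell}\mathsf{run}_0(x,k,\,z'\otimes\mathit{Verify}(k,x),\,q';y)&\text{if }x\xrightarrow{(dec,\omega)}y
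\end{array}$$

Given $p$, let $n_0$ be least with $C\log\|p\|\le B^{n_0}$, and put $\Delta=2n_0+7$. Let $P_0$ be a picture of scale $n_0$ that stores $p$, and let $S_0$ be a script of $\Delta$ commands $(\tau,\mathsf{true},\mathrm{id})$. Define

$$\mathit{Start}(p)=\mathsf{run}_0(P_0,\underline{n_0},\mathsf{ok},S_0).$$

**Theorem 1 (Simulation).** *For a language with a shallow NP symbolic semantics, the rules above form a finite specification with at most one premise per argument. The term $\mathit{Start}(p)$ is computable in polynomial time, and $\Delta=O(1+\log\log\|p\|)$. From any state $s$, the first $\Delta$ steps of $\mathit{Start}(p)$ are labelled $\tau$ and leave $s$ unchanged. The traces that can follow them are exactly the traces of $p$ from $s$.*

The initial silent steps can be carried out at translation time. Together with Lemma 1, this gives our main result.

**Theorem 2 (Characterization).** *For a language in the sense of Definition 1, the following are equivalent.*

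1. *It translates into a finite specification.*
2. *It translates into a language with a shallow NP symbolic semantics.*
3. *There are prefix-closed sets $K_p$ of paths, an integer $\kappa\ge2$, and a computable function $g$ such that:*
   - *the traces of $p$ are exactly the instances of the paths in $K_p$;*
   - *the commands in a path of length $k$ in $K_p$ have depth at most $g(p)\kappa^k$; and*
   - *one nondeterministic machine recognizes $\{(p,\xi):\xi\in K_p\}$, accepting within $2^{g(p)\kappa^k}$ steps when $\xi$ has length $k$.*

**Corollary 1 (Universal Specifications).** *Fix the data, the variables, the labels $L$ and a degree $d$. There is a single finite specification into which every language with a shallow NP symbolic semantics of degree $d$ translates.*

## 7 Extensions

*Arithmetic.* Over rings, the balancing technique of Brent [4] and Spira [15] removes the condition on depth.

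**Corollary 2.** *Let the data be a commutative ring with operations $0,1,+,-,\times$ and finitely many predicates. A language translates into a finite specification if and only if it translates into a language with an NP symbolic semantics.*

In particular, the language of Example 1 translates into a finite specification. Binary numerals cause no difficulty, since Horner's rule turns them into expressions of linear size.

*Unlabelled rules.* Over integer arithmetic we can return to the shape of rules used in [19].

**Proposition 2.** *Consider a language over integer arithmetic that satisfies the conditions of Theorem 2. Suppose its labels are $step$ and $stop$, and no transition follows a $stop$ transition. Then its target specification can be taken to be unlabelled, with exactly one premise per argument, and with $stop$ rendered as termination. This uses one extra variable, which translated programs neither depend on nor change.*

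Triggers must still read the outputs of premises. Otherwise, by structural induction, whether a term can step would depend only on which of finitely many triggers the input state satisfies. The programs "wait until $v_1=j$", for $j\in\mathbb N$, could then not all be translated.

*GSOS.* A GSOS rule [1] is a rule as in Definition 4, without states or trigger, that may also have negative premises stating that $x_i$ has no $\lambda$-transition. Traces are then words of labels.

**Corollary 3 (Traces of GSOS).** *A set $K\subseteq L^*$ is the trace set of a closed term in a finite GSOS specification, possibly with additional labels, if and only if it is nonempty, prefix-closed, and in $\mathrm{NTIME}(2^{2^{O(k)}})$. Positive rules with at most one premise per argument suffice.*

*Bounded symbolic execution.* For a fixed specification, *bounded reachability* asks whether a given term has a trace of at most $k$ steps that contains the label $stop$. The bound $k$ is given in unary.

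**Corollary 4.** *Over any data, there is a finite specification whose bounded reachability problem is 2-NEXPTIME-hard. If satisfiability of Boolean expressions over the data is in NP, the problem is in 2-NEXPTIME for every finite specification.*

Since NEXPTIME differs from 2-NEXPTIME [13], bounded symbolic execution of the hard specification cannot be reduced to SAT even in exponential time.

## 8 Related Work

Voogd et al. [19] introduced symbolic SOS, building on De Boer and Bonsangue [2] and on Goncharov et al. [9]. Reading one rule both concretely and symbolically is their idea, and Proposition 1 is a direct adaptation of their theorem. Lucanu et al. [10] derive symbolic execution from rewriting semantics. These works go from a presentation of a language to its symbolic semantics. Theorem 1 goes in the opposite direction.

De Simone [14] represented every recursively enumerable process graph in Meije. Vaandrager [17] showed that this depends on unguarded recursion. Using techniques of Bloom, he proved a doubly exponential bound on the growth of branching in guarded CCS-like calculi. Van Glabbeek [8] recovered de Simone's results without unguarded recursion, at the price of a non-computable communication function. To our knowledge, no exact description of the trace sets of finite GSOS specifications was known.

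The closest exact results concern infinite automata. The traces of rational graphs are the context-sensitive languages [12], which Carayol and Meyer [5] reproved with tiling systems. The traces of term-automatic graphs correspond to alternating linear space [11]. We share their use of pictures. Our much larger class comes from alternating nondeterministic choice with the copying of subterms. The formulation in terms of NP is in the spirit of Fagin's theorem [6].

Two further ingredients have precedents. Guessing ahead to hide a linear delay is the idea behind the quasi-realtime theorem of Book and Greibach [3]. Comparing long addresses one digit per branch is common in lower bounds for logics; see, for example, [18].

## 9 Discussion

Theorem 2 preserves traces, including successful termination. It does not preserve freedom from deadlock, because a wrong guess blocks the run. This cannot be repaired.

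**Proposition 3.** *There is an infinite word whose prefixes form the trace set of a term in a finite GSOS specification, although every such term can reach a deadlock.*

The process that just emits this word satisfies the conditions of Theorem 2 and never deadlocks. So the theorem fails if translations must preserve completed traces or bisimilarity.

Nor can shallowness be dropped for arbitrary data. Take $\mathbb N$ with only the successor function, and one variable. Let the program $1^j$ add $j$ to the variable and continue as $1^{j^2}$. This language has an NP symbolic semantics. Starting from $j=2$, its $k$-th step adds $2^{2^{k-1}}$. For large $k$ no command of depth $g(p)\kappa^k$ does so, and condition 3 fails.

Our translations act on whole programs and need not be compositional. The theorem therefore characterizes behaviours, and does not constrain the syntax in which a given semantics is written. Also, run-time values reside only in the finitely many variables. Arrays and heaps must be treated as values, as arrays are in [19].

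## 10 Conclusion

We have determined what finite nondeterministic symbolic SOS specifications express, up to computable trace-preserving translation. They express exactly the languages with a shallow NP symbolic semantics, and over integer arithmetic shallowness is automatic. Within this class, the existence of a correct and complete symbolic semantics already guarantees a finite structural specification. An exact characterization up to bisimilarity remains open for the nondeterministic format.

## A Proofs

### A.1 Proof of Proposition 1

We use induction on $p=f(p_1,\dots,p_n)$. A transition from $(p,s)$ is given by a rule and by transitions $(p_{i_j},s)\xrightarrow{\lambda_j}(q_j,s_j)$ such that $\psi$ holds for $a=s$ and $b_j=s_j$. By induction, these premise transitions are exactly those obtained from symbolic steps with $s\models\varphi_j$ and $s_j=s\bullet\sigma_j$.

For such steps, the substitution lemma shows that the trigger holds exactly when $s\models\psi\theta$, and that the output is $s\bullet o\theta$. The concrete and symbolic conclusions have the same label and target. ∎

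### A.2 Proof of Lemma 1

The target and command of a conclusion are obtained by placing arguments, premise targets and premise expressions in contexts determined by the rule. Let $\kappa\ge2$ bound the depth of these finitely many contexts. By induction on $e$, the results have depth at most $\kappa+\kappa(e-1)$.

A derivation has depth at most $e$ and bounded branching. Its nodes carry boundedly many trees of bounded arity and depth at most $\kappa e$. Its size is therefore $2^{O(e)}$. ∎

### A.3 Proof of Lemma 2

Let $M$ have a one-way infinite tape and an idle instruction in its accepting states. A letter of $\Gamma$ records a value of $\mathit{in}$, flags *first* and *last*, and a tape symbol. It may also record a head, with its state and an instruction, and an *arrival note* naming a state.

The language $\mathit{Row}$ requires the following.

- Each flag is constant along the row.
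- There is exactly one head, and its instruction is applicable.
- There is exactly one arrival note. It lies in the cell to which the instruction moves the head and names the new state.
- A row flagged *first* is the initial configuration on some $w$ and has $\mathit{in}$-values $w\bot\cdots\bot$. Any other row has all $\mathit{in}$-values $\bot$.
- A row flagged *last* has an accepting state.

The language $\mathit{Col}$ requires that exactly the first and last letters carry the respective flags. Between consecutive letters, the tape symbol changes as instructed if a head is present, and is unchanged otherwise. The later letter has a head in a given state exactly when the earlier one has an arrival note naming that state.

Both languages are regular, and the rows of a valid array form an accepting computation. Conversely, an accepting computation of at most $T$ steps, extended by idling, fits in an $N\times N$ array when $N>T+|w|+1$. ∎

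### A.4 Proof of Lemma 3

A product ticks exactly when both factors do, so we consider one $\pi$ at a time. Put $h=B^n$.

The first $n$ ticks turn the third argument of $\mathsf{build}_\pi$ into $\mathsf{dup}^{2h}(\mathsf{hold}(P))$. The next tick opens it into the full tree whose leaf at address $XYZW$ is $P(Z,W)$, where all four blocks have length $h$. Tick $n+2$ chooses an arbitrary pruning $U$ of this tree, with all inner nodes marked. This is the only nondeterministic choice. For $0\le u<h$, let $U_u$ be $U$ with marks only on the inner nodes whose level is congruent to $u$ modulo $h$.

Suppose the marked levels are $u+iB^e$ for $i\ge0$, where $u<B^e$. In a $sieve_j$ transition of the whole tree, a node at level $u+iB^e$ takes a $sieve_{j-i}$ transition. It stays marked exactly when $i\equiv j\pmod B$. The marked levels are then those congruent to $u+jB^e$ modulo $B^{e+1}$.

Each fork tries every $j$. Hence, after $n$ further ticks, the trees held by the factors are exactly $U_0,\dots,U_{h-1}$, with repetitions, and all clocks are zero. Tick $2n+3$ is possible exactly when every $U_u$ lies in $\mathcal T_\pi$. It produces a product of copies of $\mathsf{ok}$, which ticks forever.

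Let $\mathit{Line}$ be $\mathit{Row}$ for the identity and $\mathit{Col}$ for the swap. It remains to show that some pruning passes all the tests if and only if

$$\big(P(\pi(X,Y))\big)_{Y<r^h}\in\mathit{Line}\quad\text{for every }X<r^h.\tag{1}$$

Suppose $U$ passes. Each level below $2h$ is one of the first two marked levels of some $U_u$. By (a), every address $XY$ of length $2h$ therefore survives and extends to a $\Gamma$-leaf $XYZW$. Condition (b) for $U_u$ says that $(Z,W)$ and $\pi(X,Y)$ agree in digit position $u$. As this holds for all $u$, they are equal.

So there is exactly one $\Gamma$-leaf below $XY$, and it is $P(\pi(X,Y))$. In $U_0$ the root is marked, and the marked nodes with one marked proper ancestor are those at the addresses $X$. Condition (c) for $U_0$ now gives (1).

Conversely, assume (1) and keep exactly the prefixes of the addresses $XYZW$ with $(Z,W)=\pi(X,Y)$. Conditions (a) and (b) hold for every $u$. Condition (c) is (1) for $u=0$ and is vacuous otherwise.

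For the identity, (1) concerns all rows of $P$, and for the swap it concerns all columns. ∎

### A.5 Proof of Lemma 4

We first record three properties of decoding.

- **(D1)** The term $\mathit{dec}(z)$ does not depend on the first letter of $z$. This follows by induction, since that letter never begins a block $z_1$.
- **(D2)** Padding $z$ with $\Box$ to a larger power of $r$ does not change $\mathit{dec}(z)$. This follows from the first case of the definition.
- **(D3)** Every $\Omega$-term of depth at most $e$ is $\mathit{dec}(z)$ for some $z$ of length $r^e$. For $\omega(t_0,\dots,t_{k-1})$, choose $z_i$ for $t_i$ by induction and fill the other blocks with $\Box$. Then overwrite the first letter of $z_1$ by $\omega$, which is harmless by (D1).

Let $N$ be the side of $P$, and let $\tilde P$ be its unique $expand$ successor, of side $N^B$. An address in $\tilde P$ consists of blocks of $B$ digits. Its leaf is the leaf of $P$ addressed by the last digits of the blocks. Hence

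$$\tilde P(0,\iota(Y))=P(0,Y)\quad\text{for }Y<N.\tag{2}$$

Moreover, $\iota$ is increasing, $\iota(Y)\le Y^B$, and $\iota(Y)<N^B$ holds exactly when $Y<N$.

*Item 1.* By Lemma 2, $P'$ has an input $w$ that $M$ accepts. At positions within $w$ the value of $\mathit{in}$ is not $\bot$. The $guess$ rule and (2) therefore give $\mathit{old}(w_{\iota(Y)})=\mathit{new}(P(0,Y))$ whenever $\iota(Y)<|w|$. So the first program read by $M$ is $p$, and $P'$ stores the second program $p'$. The $\mathit{scr}$ components of $P'$ are $\mathit{scr}(w)$ followed by copies of $\Box$. By (D2), the decoding of $P'$ is the script checked by $M$.

*Item 2.* The programs along the path have length at most $\|p\|^B$. By shallowness, a script for the path has depth $e=O(\log\|p\|)$. Put

$$l=\max(\iota(|p|)+1,\ |p'|+1,\ r^e),$$

and let $T$ bound the running time of $M$ on inputs of length $l$. Both numbers are polynomial in $\|p\|$. Choose $C$, independently of $p$ and of the path, so that $T+l+1<\|p\|^C$. The hypothesis gives $\|p\|^C\le2^{B^n}\le N^B$.

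Define $w$ of length $l$ as follows. Its $\mathit{old}$ components copy the $\mathit{new}$ components of the first row of $\tilde P$. Its $\mathit{new}$ components are $p'\Box\cdots\Box$. Its $\mathit{scr}$ components are the word given by (D3), padded with $\Box$. By (2) and (D2), $M$ accepts $w$. Lemma 2 gives a valid picture of side $N^B$ with input $w$, and the $guess$ rules take $\tilde P$ to it. ∎

### A.6 Proof of Theorem 1

Finiteness and the bound on premises hold by inspection. A row of $P_0$ has length $r^{B^{n_0}}\ge\|p\|$, so it can store $p$. Minimality of $n_0$ gives $B^{n_0}\le BC\log\|p\|$. Thus $P_0$ has polynomial size and $\Delta$ is as claimed.

*The queue.* By structural induction, an expression has a $val$ transition that outputs its value. A Boolean expression has a $tt$ or an $f\!f$ transition according to its truth value. Hence a command $(\ell,\varphi,\sigma)$ can step from $s$ exactly when $s\models\varphi$, and it then outputs $s\bullet\sigma$.

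The sequencing rules never inspect their right argument. Consider a queue $(\cdots(S;T_1);\cdots);T_u$, where $S$ is a script and the $T_i$ are arbitrary terms. Its only possible step executes the first command of $S$ and removes it. The label has the form $(\ell,more)$ unless that command is the whole queue.

*Timing.* Round $t\ge1$ takes place in steps $3t-2$ and $3t-1$, and produces a picture $P_t$ of scale $n_0+t$. Step $3t$ appends its decoding $S_t$ to the queue and starts its verifier. The verifier must tick at every later step. By Lemma 3, $P_t$ is valid in every run whose length is at least

$$3t+2(n_0+t)+3=\Delta+5(t-1)+1.\tag{3}$$

*Every trace comes from $p$.* The first $\Delta$ steps execute $S_0$. Consider a run of length $\Delta+k$ with $k\ge1$, and put $t=\lceil k/5\rceil$. By (3), the pictures $P_1,\dots,P_t$ are valid. Applying Lemma 4(1) repeatedly, $S_1,\dots,S_t$ are scripts that together form a path of $p$ of length $5t\ge k$. The last $k$ steps of the run execute the first $k$ commands of this path. Their trace is an instance of a path of $p$, hence a trace of $p$.

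*Every trace of $p$ occurs.* Such a trace is an instance of a path $c_1\cdots c_k$. Extend the path forever by the added self-loops, and let $p_t$ be the program reached after $5t$ commands. Since $B=d^5$,

$$C\log\|p_t\|\le B^t\,C\log\|p\|\le B^{n_0+t}.$$

Lemma 4(2) therefore provides valid pictures $P_1,P_2,\dots$ whose decodings list this path. By Lemma 3, all their verifiers can tick forever. None of these transitions depends on the state.

Before step $j$, the queue has received $\Delta+5\lfloor(j-1)/3\rfloor>j$ commands. Its $j$-th command is thus present and is not the last. So the run can execute $S_0$ and then $c_1,\dots,c_k$, whose guards hold along the given trace. ∎

### A.7 Proof of Theorem 2

*(1 ⇒ 3).* Let $K_p$ be the set of paths of the translation of $p$, and let $e$ be the depth of that term. Proposition 1 identifies the instances of these paths with the traces of $p$. Take $\kappa$ from Lemma 1. A path of length $k$ has commands of depth at most $e\kappa^k$, and its derivations have total size $2^{O(e\kappa^k)}$.

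A machine can compute the translation, guess these derivations and check them. It suffices to let $g(p)$ be a large constant multiple of the sum of $e$, $|p|$ and the time needed to translate $p$.

*(3 ⇒ 2).* We define a language $\mathcal U_\kappa$. Its programs are tuples $(A,p,G,\xi)$, where $A$ is the code of a nondeterministic machine, $G\ge1$, and $\xi$ is a path of some length $k$. Each tuple is followed by $2^{G\kappa^{k+1}}$ padding symbols.

Such a program has a symbolic $c$-step to $(A,p,G,\xi c)$ when $c$ has depth at most $G\kappa^{k+1}$ and $A$ accepts $(p,\xi c)$ within $2^{G\kappa^{k+1}}$ steps. The concrete transitions are the instances of these steps.

Because of the padding, the depth of $c$ is at most the logarithm of the program length. Arities are bounded, so $c$ has polynomial size. The new padding has the $\kappa$-th power of the old length, and the clocked acceptance test is in NP. This is therefore a shallow NP symbolic semantics.

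Let $A$ be the machine in condition 3, and assume without loss of generality that $g\ge1$. Since $K_p$ is prefix-closed, the paths of $(A,p,g(p),\varepsilon)$ are exactly $K_p$. This defines the translation.

*(2 ⇒ 1).* Translations compose, so assume that the language itself has a shallow NP symbolic semantics. In the first $\Delta$ steps of $\mathit{Start}(p)$, only commands $(\tau,\mathsf{true},\mathrm{id})$ are executed, and all rules used have trigger $\mathsf{true}$. The set of terms reached after exactly $\Delta$ steps is thus independent of the state. It is finite and computable, and it is nonempty by the proof of Theorem 1.

Add a binary choice operator, with rules that pass on the label, target and output of a step of either argument. Translate $p$ to the choice among the terms in this set. By Theorem 1, the result has the traces of $p$. ∎

### A.8 Proof of Corollary 1

Consider a shallow NP symbolic semantics of degree $d$. A program $p_k$ reached from $p$ in $k$ steps satisfies $\log\|p_k\|\le d^k\log\|p\|$. The paths therefore satisfy condition 3 with $\kappa=d$ and $g(p)=O(\log\|p\|)$. Only the hidden constant and the machine depend on the language.

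By A.7, the language translates into $\mathcal U_d$, which does not depend on it. In turn, $\mathcal U_d$ translates into one finite specification. ∎

### A.9 Proof of Corollary 2

A sufficiently large expression $E$ with $n$ nodes has a subexpression occurrence $G$ with between $n/3$ and $2n/3+1$ nodes. The value of $E$ is an affine function of the value at this single occurrence. Writing $E[i]$ for $E$ with the occurrence replaced by $i$, we get

$$E=E[0]+(E[1]-E[0])\times G.$$

Each of $E[0]$, $E[1]$ and $G$ has at most $2n/3+1$ nodes. Recursion yields an equivalent expression of depth $O(\log n)$ in polynomial time. For Boolean expressions, treat atoms as leaves and use

$$E\equiv(G\wedge E[\mathsf{true}])\vee(\neg G\wedge E[\mathsf{false}]).$$

Then balance the expressions inside the atoms.

Replace every command of an NP symbolic semantics by its balanced form. The instances are unchanged, and the relation remains in NP because the original command can be guessed. The result is shallow, so Theorem 2 applies. ∎

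### A.10 Proof of Proposition 2

Start from the specification built in A.7, which has at most one premise per argument. Assign distinct numerals $\#\lambda$ to its labels and to a new label $idle$. Let $v_0$ be the extra variable.

In each rule, replace a premise label $\lambda_j$ by the trigger conjunct $b_j(v_0)=\#\lambda_j$. Replace the conclusion label $\lambda$ by the output $v_0\mapsto\#\lambda$. Give each untested argument an unconstrained premise. For each operator, also add a rule with unconstrained premises, target $\mathsf{nil}$ and output $a[v_0\mapsto\#idle]$.

By induction, every term has an idle transition, so unconstrained premises can always be met. A second induction shows that the transitions with output value $\#\lambda$ in $v_0$ are exactly the old $\lambda$-transitions, whatever the input value of $v_0$.

Finally, wrap each translated program in a new operator $\mathsf{top}$. It has two rules, both with premise $(x,a)\to(y,b)$ and output $b[v_0\mapsto a(v_0)]$. With trigger $b(v_0)=\#step$ it continues as $\mathsf{top}(y)$. With trigger $b(v_0)=\#stop$ it terminates. ∎

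### A.11 Proof of Corollary 3

A trace set is nonempty and prefix-closed. In a GSOS specification, the labels enabled in a term are determined by its top operator and the labels enabled in its arguments. Negative premises can therefore be checked bottom-up in polynomial time. The bounds of Lemma 1 still apply, so a run of length $k$ can be guessed and checked in time $2^{2^{O(k)}}$.

Conversely, let $K\in\mathrm{NTIME}(2^{\kappa^k})$ be nonempty and prefix-closed. Take one-element data with no symbols. Consider the language whose programs encode words $w\in L^*$, with an $\ell$-step from $w$ to $w\ell$ when $w\ell\in K$. It satisfies condition 3, with commands $(\ell,\mathsf{true},\mathrm{id})$ and $g(w)=O(\kappa^{|w|})$.

As there are no predicate symbols, every rule of the resulting specification has trigger $\mathsf{true}$. Erasing states leaves positive GSOS rules with at most one premise per argument. The translation of the empty word has trace set $K$. ∎

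### A.12 Proof of Corollary 4

For the upper bound, guess a path from the given term $p$, with its derivations. Compose its commands into one path condition on the initial state. By Lemma 1, this condition has depth $O(|p|\kappa^k)$, and all the objects involved have size $2^{O(|p|\kappa^k)}$. Now run the NP satisfiability test.

For hardness, padding gives a 2-NEXPTIME-complete set $H$ accepted by a nondeterministic machine $A$ in time $2^{2^{n+e}}$, for some constant $e$. Consider programs $(w,1^j)$. Each has a $step$ transition to $(w,1^{j^2})$. It also has a $stop$ transition to an inactive program if $A$ accepts $w$ within $j$ steps. All guards are $\mathsf{true}$ and all updates are the identity. This is a shallow NP symbolic semantics.

We have $w\in H$ exactly when $(w,1^2)$ can perform $stop$ within $|w|+e+1$ steps. By Theorem 1, this holds exactly when $\mathit{Start}(w,1^2)$ can do so within $\Delta+|w|+e+1$ steps. The reduction takes polynomial time, and the specification is fixed. ∎

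### A.13 Proof of Proposition 3

Apply the deterministic time hierarchy theorem to sets of binary numerals. It gives a word $\alpha\in\{0,1\}^\omega$ whose $k$-th letter is computable in time $2^{O(k^3)}$ but not in time $2^{O(k)}$. By Corollary 3, its prefixes form the trace set of a GSOS term.

Suppose that such a term cannot reach a deadlock. Represent terms as acyclic graphs with shared subterms. Working bottom-up, choose one applicable rule for each node and each enabled label. Build its target, using the successors already chosen for the children as the targets of the positive premises. This produces a successor of the root and adds a bounded number of nodes per existing node.

Since no deadlock is reachable, we can repeat this $k$ times, in total time $2^{O(k)}$. The labels of the resulting run are the first $k$ letters of $\alpha$, a contradiction. ∎
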